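\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Maximum Flow in Planar Graphs with\\Nonplanar Junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we determine which nonplanar parts of an otherwise planar flow network can be replaced by planar gadgets. A \emph{junction} is a vertex that stands for an arbitrary subnetwork, or more generally for a nonnegative submodular constraint on its edges. We show that a junction has a planar gadget that preserves the maximum flow value in every planar network with at most $k$ sources and sinks, if and only if it passes a local test. The junction must carry every pattern of flow that respects its cuts on cyclic intervals of edges and alternates between entering and leaving at most $2k-2$ times. For one source, one sink, and any number of bounded-degree junctions that pass the test, we find a maximum flow in $O(n\log n)$ time.

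For $k=2$, vertex capacities pass the test, and among junctions that treat all their edges alike nothing else does, apart from uniform edge capacities. Two crossing undirected edges inside their own $4$-cycle pass it exactly when, at every corner, the capacity of the diagonal is at most that of the two sides together. Exceeding this bound by any fixed factor makes the maximum flow problem P-complete, while within the bound it is in NC.
\end{abstract}

\section{Introduction}

Maximum flow algorithms for planar graphs rely on the duality between cuts and cycles, and a single crossing breaks this duality. Yet many networks are planar only when seen from a distance. A road map has interchanges, and a grid of pixels with eight neighbors each has a crossing in every square. We model such a network as a planar graph in which some vertices are \emph{junctions}. A junction hides an arbitrary subnetwork. More generally, it imposes a submodular constraint on the flows of its edges, in the spirit of the polymatroidal flows of Hassin~\cite{H82} and of Lawler and Martel~\cite{LM82}.

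The best studied junction is a vertex with a capacity. Khuller and Naor~\cite{KN94} showed how to represent it in the dual graph. The corresponding primal gadget, used by Zhang, Liang and Jiang~\cite{ZLJ06}, is a cycle whose edges have half the capacity of the vertex. Kaplan and Nussbaum~\cite{KN09} used this \emph{extended graph} to find a maximum flow from one source to one sink, in a directed planar graph with vertex capacities, in $O(n\log n)$ time. With more sources and sinks the extended graph is only a relaxation, and Wang~\cite{W19} and Enoch et al.~\cite{EFMM21} showed how to repair the flow that it gives.

The cycle is not equivalent to the vertex that it replaces. When entering and leaving edges alternate, it carries more flow than the vertex does. The reduction of \cite{KN09} works because, in an acyclic planar flow with one source and one sink, the edges that bring flow into a vertex are consecutive. Thus the vertex and the cycle are different, but no planar network with two terminals can tell them apart by its maximum flow value. This suggests a question that does not seem to have been asked: \emph{which other junctions have a planar substitute in this sense?}

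Earlier work on gadgets mostly concerns exact equivalence. Chambers and Eppstein~\cite{CE10} use planar gadgets for subnetworks with three attachment points. With four attachment points there may be no planar gadget, as a crossing shows; see Gurjar et al.~\cite{GKMST16} for impossibility results of this kind. Lam and Postnikov~\cite{LP20} study the polytope that we get from a submodular function by keeping only its constraints on cyclic intervals, which they call the \emph{alcoved envelope}. It follows from a theorem of Chen and Tan~\cite{CT24} that a planar gadget realizes this envelope. For a capacitated vertex the cycle is such a gadget. These results do not say when the envelope can be used in place of a junction that differs from it.

In this paper we answer the question completely, for every number $k$ of terminals. We call a junction \emph{$k$-tame} if it carries every vector of its envelope that changes sign at most $2k-2$ times around the junction. We prove that a junction has a planar substitute for all planar networks with at most $k$ terminals if and only if it is $k$-tame, and that any number of $k$-tame junctions can be replaced together (Theorem~\ref{thm:char}). For $k=2$ this means that it is enough to test the flows whose entering edges are consecutive.

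The argument for vertex capacities does not extend directly, since a flow may have to leave a junction and come back. Consider a junction with four edges that consists of two separate arcs, from edge $1$ to edge $2$ and from edge $3$ to edge $4$. Put the source at edge $1$ and the sink at edge $4$, and join edges $2$ and $3$ outside. Every nonzero flow then has a cycle and four sign changes. We therefore use linear programming duality to cut each junction, along saturated cuts, into a tree of cells. The flow has few sign changes at every cell, and submodularity lets us put the cells back together.

For one source, one sink, and $2$-tame junctions of bounded degree, we also find the flow itself, deterministically, with $O(n\log n)$ arithmetic operations on real capacities (Theorem~\ref{thm:alg}). This covers graphs with a linear number of crossings. In comparison, Hochstein and Weihe~\cite{HW07} handle $q$ arbitrary crossings in $O(q^3n\log n)$ time. The recent algorithm of Wice~\cite{W26} for general graphs is randomized, needs integer capacities, and has a polylogarithmic overhead that depends on their size.

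In addition, we find all $2$-tame junctions of degree four, and all $2$-tame junctions that are symmetric in their edges. The former give an exact condition under which a crossing inside a $4$-cycle may simply be turned into a vertex. For $4$-cycles with equal sides and equal diagonals, we show that the maximum flow problem passes from NC to P-complete at the point where this condition fails (Theorem~\ref{thm:hard}).

The paper is organized as follows. Section~\ref{sec:pre} gives the definitions. In Section~\ref{sec:int} we study the interval constraints of one junction, and in Section~\ref{sec:ext} we realize them by a planar gadget. Section~\ref{sec:back} proves the characterization. In Section~\ref{sec:red} we compute the special flow that this proof needs. Section~\ref{sec:ex} describes families of tame junctions, and the last section gives the algorithm and applies it to crossings.

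\section{Preliminaries}\label{sec:pre}

A \emph{network} is a connected plane graph $G$ with $n$ edges, without loops but possibly with parallel edges. Every edge consists of two opposite \emph{darts}, $e$ and $rev(e)$, and every dart has a finite capacity $c(e)\ge 0$. A directed arc is an edge with one dart of capacity $0$, and an undirected edge has two darts of equal capacity. Some vertices are \emph{sources} and some others are \emph{sinks}. Together they are the \emph{terminals}. Darts that enter a source or leave a sink have capacity $0$.

All functions $f$ on darts that represent flows satisfy $f(rev(e))=-f(e)$. Let $v$ be a vertex of degree $d$. We number its edges clockwise by $[d]=\{1,\dots,d\}$ and call them its \emph{ports}. The vector $f_v\in\mathbb R^d$ lists the values of $f$ on the darts that enter $v$. For $x\in\mathbb R^d$ and $S\subseteq[d]$ we write $x(S)=\sum_{i\in S}x_i$ and $\bar S=[d]\setminus S$.

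An \emph{interval} is a nonempty proper subset of $[d]$ that is consecutive in the cyclic order. To count the \emph{sign changes} of a cyclic sequence, we delete its zeros and count the entries whose sign differs from that of the next entry. This number is even. A vector with at most two sign changes is \emph{bimodal}.

\subsection{Junctions}

A \emph{junction} is a nonterminal vertex $v$ of degree $d\geq 2$ with a function $g=g_v:2^{[d]}\to\mathbb R_{\ge0}$ such that $g(\emptyset)=g([d])=0$ and
\[
g(S)+g(T)\ge g(S\cap T)+g(S\cup T)\qquad\forall S,T\subseteq[d].
\]
We also refer to $g$ itself as a junction. Define
\begin{align*}
B(g)&=\{x\in\mathbb R^d\mid x([d])=0,\ x(S)\le g(S)\text{ for every }S\subseteq[d]\},\\
R(g)&=\{x\in\mathbb R^d\mid x([d])=0,\ x(I)\le g(I)\text{ for every interval }I\}.
\end{align*}
Thus $B(g)\subseteq R(g)$, and $R(g)$ is the envelope of \cite{LP20}. A set $S$ is \emph{tight} for $x$ if $x(S)=g(S)$. The \emph{reverse} of $g$ is the junction $g^*(S)=g(\bar S)$. It has $B(g^*)=-B(g)$ and $R(g^*)=-R(g)$.

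A function $f$ is a \emph{flow} if
\begin{align}
f(e)\le c(e)\quad&\text{for every dart }e,\label{con:cap}\\
\textstyle\sum_i f_v(i)=0\quad&\text{for every nonterminal vertex }v,\label{con:cons}\\
f_v\in B(g_v)\quad&\text{for every junction }v.\label{con:jun}
\end{align}
It is a \emph{relaxed flow} if it satisfies these constraints with $R(g_v)$ instead of $B(g_v)$ in \eqref{con:jun}. Its \emph{value} is the total flow that enters the sinks.

A vertex of capacity $u$ is the junction with $g(S)=u$ for all $S\ne\emptyset,[d]$. Next, let $H$ be any graph with dart capacities, planar or not, with $d$ distinct \emph{port vertices}. Its \emph{cut function} $g_H(S)$ is the least total capacity of the darts that leave a vertex set whose port vertices are exactly those of $S$. This function is a junction. By Gale's theorem~\cite{G57}, $H$ can route a supply of $x_i$ at each port vertex $i$ if and only if $x\in B(g_H)$. Hence the junction $g_H$ behaves exactly like a copy of $H$.

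For $k\ge2$, a junction $g$ is \emph{$k$-tame} if every vector of $R(g)$ with at most $2k-2$ sign changes belongs to $B(g)$. We say \emph{tame} for $2$-tame.

\subsection{Face potentials}

Let $\ell(e)$ and $r(e)$ be the faces to the left and to the right of a dart $e$. The dual of $e$ is directed from $\ell(e)$ to $r(e)$. For a real function $\beta$ on the faces, let
\[
\partial\beta(e)=\beta(r(e))-\beta(\ell(e)).
\]
Then $\partial\beta$ is a \emph{circulation}, that is, it satisfies \eqref{con:cons} at every vertex. Every circulation has this form, and $\beta$ is unique up to an additive constant; see \cite{KNK93}. We call $\beta$ \emph{anchored} if it is zero on every face incident to a terminal.

\section{Interval cuts}\label{sec:int}

In this section we fix a junction $g$ of degree $d$. We show that a tight interval splits the question whether $x\in B(g)$ into two independent questions.

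\begin{lemma}\label{lem:oneway}
For every interval $I$ there is a vector $z\in B(g)$ that is nonnegative on $I$, is nonpositive on $\bar I$, and has $z(I)=g(I)$.
\end{lemma}
\begin{proof}
Start with $z=0$ on $I$, and raise the entries one after the other as far as the constraints $z(S)\le g(S)$, $S\subseteq I$, permit. Every element of $I$ is then in a tight subset of $I$. By submodularity a union of such sets is tight, so $z(I)=g(I)$.

Do the same for $g^*$ on $\bar I$, and let $z$ on $\bar I$ be the negation of the result. Then $z([d])=0$, and $z(S)=-z(\bar S)\le g(S)$ for all $S\supseteq I$. For an arbitrary set $S$,
\[
z(S)=z(S\cap I)+z(S\cup I)-z(I)\le g(S\cap I)+g(S\cup I)-g(I)\le g(S).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:splice}
Let the interval $I$ be tight for both $x'$ and $x''$, and let $x$ agree with $x'$ on $I$ and with $x''$ on $\bar I$. If $x',x''\in B(g)$ then $x\in B(g)$. If $x',x''\in R(g)$ then $x\in R(g)$.
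\end{lemma}
\begin{proof}
We have $x([d])=0$ and $x(S)=x'(S\cap I)+x''(S\cup I)-g(I)$, so the first claim follows from submodularity. For the second claim let $S$ be an interval. If $S\cap I=\emptyset$ then $x(S)=x''(S)$, and if $S\cup I=[d]$ then $x(S)=x'(S)$. Otherwise $S\cap I$ and $S\cup I$ are intervals, and we use submodularity again.
\end{proof}

Two intervals $I$ and $J$ \emph{cross} if $I\cap J$, $I\setminus J$, $J\setminus I$ and $\bar I\cap\bar J$ are all nonempty. Draw the junction as a disc with the ports on its boundary, and draw an interval $I$ as a chord that separates $I$ from $\bar I$. If no two members of a family $\mathcal F$ of intervals cross, then we can draw their chords disjointly. The chords divide the disc into \emph{cells}.

When we walk around a cell we meet ports and chords. Given $x$, record $x_i$ for each port $i$, and for each chord record the sum of $x$ over the ports beyond it. We call this cyclic sequence the \emph{trace} of $x$ at the cell. It lists the amounts of flow that enter the cell.

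\begin{lemma}\label{lem:glue}
Let $g$ be $k$-tame, let $x\in R(g)$, and let $\mathcal F$ be a family of pairwise noncrossing intervals that are tight for $x$. If the trace of $x$ at every cell has at most $2k-2$ sign changes, then $x\in B(g)$.
\end{lemma}
\begin{proof}
We use induction on $|\mathcal F|$. If $\mathcal F$ is empty then the only trace is $x$ itself, and the claim is the definition of $k$-tame.

Otherwise choose $I\in\mathcal F$, and take $z$ from Lemma~\ref{lem:oneway}. Let $x'$ agree with $x$ on $I$ and with $z$ on $\bar I$. By Lemma~\ref{lem:splice}, $x'\in R(g)$. Let $\mathcal F'$ consist of the members of $\mathcal F\setminus\{I\}$ whose chords are on the side of the chord of $I$ that contains the ports of $I$. Each of them has all of $\bar I$ on one side, so it is tight for $x'$.

The cells of $\mathcal F'$ are the cells of $\mathcal F$ on that side, with the same traces, except for the cell that was bounded by the chord of $I$. In the trace of this cell, the entry $x(\bar I)\le 0$ is replaced by nonpositive entries with the same sum. This does not change the number of sign changes. By induction, $x'\in B(g)$.

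The same argument on the other side of the chord shows that the vector $x''$, which agrees with $z$ on $I$ and with $x$ on $\bar I$, is in $B(g)$. Lemma~\ref{lem:splice} applied to $x'$ and $x''$ gives $x\in B(g)$.
\end{proof}

\section{The extended network}\label{sec:ext}

A \emph{planar gadget} is a graph $H$ with dart capacities, drawn without crossings in a disc, with its $d$ port vertices in clockwise order on the boundary. It has no terminals and no junctions. By adding edges of capacity $0$ we assume that $H$ is connected. To \emph{replace} a junction by $H$, we attach its $i$th edge to the $i$th port vertex. The following standard fact says that only interval cuts matter in a planar gadget.

\begin{lemma}\label{lem:planar}
If $H$ is a planar gadget then $B(g_H)=R(g_H)$.
\end{lemma}
\begin{proof}
Suppose that $x\in R(g_H)\setminus B(g_H)$. For a set $X$ of vertices, let $\Delta(X)$ be the capacity of the darts leaving $X$ minus the sum of $x$ over the port vertices in $X$. Some $X$ has $\Delta(X)<0$. Since $\Delta(X)$ is the sum of $\Delta$ over the components of $X$, we may take $X$ connected. Also, $\Delta(X)$ is the sum of $\Delta(V(H)\setminus Y)$ over the components $Y$ of $H-X$, and each $V(H)\setminus Y$ is connected. So we may take both $X$ and its complement connected. By planarity the ports in $X$ then form an interval, $\emptyset$ or $[d]$. In each case $\Delta(X)\ge0$, a contradiction.
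\end{proof}

To get a gadget with given interval cuts, we construct its dual by the following theorem.

\begin{theorem}\cite{CT24}\label{thm:CT}
Let $D$ be a real function on the ordered pairs of $d$ points on a circle. Suppose that $D(a,a)=0$, that $D(a,b)>0$ for $a\ne b$, that $D$ satisfies the triangle inequality, and that
\[
D(a,b)+D(a',b')\ge D(a,b')+D(a',b)
\]
whenever $a,a',b,b'$ appear on the circle in this order. Then $D$ is the distance function of the points in a directed graph with $O(d^6)$ vertices and nonnegative lengths, drawn in the disc without crossings.
\end{theorem}

We may also allow $D(a,b)=0$. Indeed, add $\varepsilon$ to all values with $a\neq b$ and apply the theorem. After deleting redundant arcs, there are finitely many possible plane graphs and the lengths are bounded. So we can pass to a limit along a sequence $\varepsilon\to0$. Le, Tierno and Yang~\cite{LTY26} give a polynomial time construction of a realizing graph.

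We say that $H$ \emph{matches} $g$ if $g_H(I)=g(I)$ for every interval $I$.

\begin{lemma}\label{lem:gadget}
Every junction $g$ of degree $d$ is matched by a planar gadget of size $O(d^6)$.
\end{lemma}
\begin{proof}
Put a point between every two consecutive ports. Let $[a,b)$ be the set of ports that we pass when going clockwise from point $a$ to point $b$, and let $D(a,b)=g([a,b))$. For distinct points $a,b,b'$, either $[a,b')$ is the disjoint union of $[a,b)$ and $[b,b')$, or it is their intersection and their union is $[d]$. So submodularity gives the triangle inequality. The four-point inequality is submodularity for $[a,b)$ and $[a',b')$.

Let $K$ be the graph of Theorem~\ref{thm:CT}, and let $M=\max D$. Give every arc of $K$ an opposite dart of length $M$. Add $d$ edges along the circle, with length $M$ in both directions, and discard the components that do not meet the circle. The distances between the points do not change. Let $H$ be the dual of $K$, with lengths as capacities, in which we split the vertex of the outer face into $d$ port vertices of degree one.

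A simple path from $a$ to $b$ in $K$ has exactly the ports of $[a,b)$ on its left, so it gives a cut whose capacity is its length. Conversely, let $X$ be a vertex set of $H$ whose ports are $[a,b)$. Consider the darts of $K$ that have $X$ on their left and not on their right. They are balanced at every vertex, except for one extra dart out of $a$ and one extra dart into $b$. So they contain a path from $a$ to $b$. Therefore $g_H([a,b))=D(a,b)$.
\end{proof}

The \emph{extended network} $G_e$ is obtained from $G$ by replacing every junction with any planar gadget that matches it. It is a plane network without junctions. For vertex capacities we may take the cycles of \cite{ZLJ06,KN09}. Lemma~\ref{lem:planar} gives $B(g_H)=R(g)$ when $H$ matches $g$, and so we have the following.

\begin{lemma}\label{lem:Ge}
The restrictions of the flows of $G_e$ to the darts of $G$ are exactly the relaxed flows of $G$.
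\end{lemma}

\section{From the extended network to the original network}\label{sec:back}

We write $f'\preceq f$ if $0\le f'(e)\le f(e)$ for every dart $e$ of $G$ with $f(e)\ge0$. Note that if $f$ satisfies \eqref{con:cap} then so does $f'$. A relaxed flow $f$ is \emph{reduced} if there is no anchored $\beta$ with $\partial\beta\ne0$ such that $f+\partial\beta$ is a relaxed flow and $f+\partial\beta\preceq f$. This notion takes the place of acyclicity in \cite{KN09}. A reduced flow may contain cycles, but tight intervals prevent us from canceling them. We first choose these intervals so that they do not cross, by the uncrossing technique of Edmonds and Giles~\cite{EG77}.

Fix a reduced relaxed flow $f$. Let $A$ contain one dart $e$ of every edge, chosen so that $f(e)\ge0$.

\begin{lemma}\label{lem:dual}
There are real weights $\omega(e)$ for $e\in A$, positive whenever $f(e)>0$, and for every junction $v$ there is a family $\mathcal F_v$ of pairwise noncrossing intervals tight for $f_v$, with weights $y_v(I)>0$, such that every anchored $\beta$ satisfies
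\begin{equation}\label{eq:dual}
\sum_{e\in A}\omega(e)\,\partial\beta(e)+\sum_v\sum_{I\in\mathcal F_v}y_v(I)\,(\partial\beta)_v(I)=0.
\end{equation}
\end{lemma}
\begin{proof}
Consider the cone of anchored functions $\beta$ such that $\partial\beta(e)\le0$ if $f(e)>0$, $\partial\beta(e)=0$ if $f(e)=0$, and $(\partial\beta)_v(I)\le0$ for every junction $v$ and every interval $I$ tight for $f_v$. For $\beta$ in this cone and small $\varepsilon>0$, the function $f+\varepsilon\partial\beta$ is a relaxed flow and $f+\varepsilon\partial\beta\preceq f$. Hence $\partial\beta=0$.

In particular, the linear form $-\sum_{e:f(e)>0}\partial\beta(e)$ is nonpositive on the cone. By Farkas' lemma it is a combination of the forms that define the cone, with nonnegative coefficients for the inequalities. Moving all terms to one side gives \eqref{eq:dual}, with $\omega(e)\ge1$ whenever $f(e)>0$, and with weights $y_v(I)\ge0$ on all tight intervals.

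The equation depends on $y_v$ only through the sums $\sum_{I\ni i}y_v(I)$ for the ports $i$. Consider the nonnegative weightings of the tight intervals that have the same sums and the same total weight as $y_v$. They form a compact set, so one of them minimizes $\sum_I y_v(I)|I||\bar I|$. Suppose that it gives positive weight to two crossing intervals $I$ and $J$. Then $I\cap J$ and $I\cup J$ are intervals, and they are tight by submodularity. Moving a small equal weight from $I$ and $J$ to $I\cap J$ and $I\cup J$ keeps the sums and the total, and strictly decreases the objective. So the intervals of positive weight do not cross, and we let them be $\mathcal F_v$.
\end{proof}

We now build a plane graph $G'$ by replacing every junction $v$ with a tree. The tree has a vertex in every cell of $\mathcal F_v$ and an edge across every chord. Each edge of $G$ at $v$ is attached to the cell that contains its port. Contracting the trees gives back $G$, so $G$ and $G'$ have the same faces.

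Let $e_I$ be the dart that crosses the chord of $I\in\mathcal F_v$ away from the ports of $I$. Add $e_I$ to $A$, and put
\[
f(e_I)=f_v(I)=g_v(I)\ge0,\qquad \omega(e_I)=y_v(I)>0.
\]
The vector of $f$ at a tree vertex is the trace of $f_v$ at its cell, so $f$ is conserved there. Since $\partial\beta$ is a circulation in $G'$, we have $\partial\beta(e_I)=(\partial\beta)_v(I)$. Thus in $G'$ Equation~\eqref{eq:dual} becomes
\begin{equation}\label{eq:dual2}
\sum_{e\in A}\omega(e)\,\partial\beta(e)=0\qquad\text{for every anchored }\beta,
\end{equation}
and $\omega(e)>0$ whenever $f(e)>0$. This allows us to count corners as Guattery and Miller~\cite{GM92} do for plane acyclic graphs. Wang~\cite{W19} used their count for vertex capacities.

\begin{lemma}\label{lem:count}
If $G$ has at most $k$ terminals, where $k\ge 2$, then $f$ has at most $2k-2$ sign changes at every vertex of $G'$.
\end{lemma}
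\begin{proof}
Let $G^+$ be the directed plane graph that consists of the darts of $G'$ with positive flow, their ends, and all the terminals. Let it have $p$ vertices and $m$ arcs. We may assume that $m>0$. A \emph{corner} of $G^+$ lies between two arcs that are consecutive around a vertex, and a vertex of degree one has one corner. There are $2m$ corners. A corner is \emph{mixed} if one of its arcs enters the vertex and the other leaves it, and is \emph{pure} otherwise. The number of mixed corners at a vertex is its number of sign changes. This number is zero at a terminal, and at least two at every other vertex of $G^+$.

Let $h$ be a face of $G^+$ whose boundary is connected. We claim that $h$ has at least two pure corners. The number of pure corners on its boundary walk is even, so suppose that it is zero. Then the walk contains no terminal, and all its arcs have $h$ on the same side and only on that side. Let $\beta$ be $1$ on the faces of $G'$ inside $h$, and $0$ on the others. All terminals are vertices of $G^+$ and none is on the boundary of $h$, so $\beta$ is anchored. The nonzero terms of \eqref{eq:dual2} are those of the arcs of the walk, and they all have the same sign. This contradiction proves the claim.

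Let $b(h)$ be the number of boundary components of a face $h$, where an isolated vertex counts as a component. Euler's formula gives $\sum_h(2-b(h))=2-p+m$. Hence at least $2-p+m$ faces have a connected boundary, and the number of mixed corners is at most $2m-2(2-p+m)=2p-4$. For any nonterminal vertex of $G^+$, there are at least $p-k-1$ other nonterminal vertices. So it has at most $2p-4-2(p-k-1)=2k-2$ mixed corners.
\end{proof}

Lemma~\ref{lem:count} shows that $f_v$ and $\mathcal F_v$ satisfy the condition on traces in Lemma~\ref{lem:glue}, for every junction $v$. We conclude the following.

\begin{lemma}\label{lem:reduced}
If $G$ has at most $k$ terminals and all its junctions are $k$-tame, then every reduced relaxed flow in $G$ is a flow.
\end{lemma}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:char}
Let $k\ge2$. The following are equivalent for a junction $g$.
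\begin{enumerate}
\item There is a planar gadget $H$ such that, in every network with at most $k$ terminals whose only junction is one copy of $g$, replacing the junction by $H$ preserves the maximum flow value.
\item The junction $g$ is $k$-tame.
\end{enumerate}
Moreover, if a network $G$ has at most $k$ terminals and all its junctions are $k$-tame, then $G$ and $G_e$ have the same maximum flow value.
\end{theorem}
\begin{proof}
We begin with the last claim. Among the relaxed flows of maximum value, take one that minimizes $\sum_e|f(e)|$. Adding a circulation does not change the value, so $f$ is reduced. By Lemma~\ref{lem:reduced} it is a flow. Every flow is a relaxed flow, so the claim follows from Lemma~\ref{lem:Ge}. Together with Lemma~\ref{lem:gadget}, this shows that (2) implies (1).

Assume (1). Let $x\ne0$ have $x([d])=0$ and at most $2k-2$ sign changes. We build a network around the junction that tests $x$. Join one source to every port $i$ with $x_i>0$ by an arc of capacity $x_i$. These arcs divide the plane into regions, and at most $k-1$ regions contain a port with $x_i<0$. Put a sink in each such region, and join each of these ports to its sink by an arc of capacity $-x_i$. The remaining ports lead to nonterminal vertices of degree one.

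This network has a flow of value $\sum_{x_i>0}x_i$ if and only if $x\in B(g)$. After the replacement it has such a flow if and only if $x\in B(g_H)$. Hence $B(g)$ and $B(g_H)$ contain the same vectors with at most $2k-2$ sign changes.

By Lemma~\ref{lem:oneway}, $g(I)$ is the maximum of $x(I)$ over the bimodal vectors of $B(g)$, and the same holds for $g_H$. So $H$ matches $g$, and $B(g_H)=R(g)$ by Lemma~\ref{lem:planar}. It follows that $g$ is $k$-tame.
\end{proof}

\section{Finding a reduced flow}\label{sec:red}

In this section $G$ has one source $s$ and one sink $t$, and $G_e$ has $N$ edges. Given a flow $f$ in $G_e$, we compute a flow of the same value whose restriction to $G$ is reduced. As in \cite{KN09}, we make one pass that raises face potentials and one pass that lowers them. We must take care, since canceling a cycle in the second pass may free capacity inside a gadget and allow a new cancellation of the first kind. Our second pass therefore never lowers a face that ends up to the left of a dart of $G$ with positive flow.

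The first pass is the procedure of Khuller, Naor and Klein~\cite{KNK93}. Choose faces $h_s$ and $h_t$ of $G_e$ incident to $s$ and $t$. Give the dual of each dart $e$ the length $c(e)-f(e)$. Let $T$ be a shortest path tree from $h_t$, and let $\alpha$ be the distances. Then $f_1=f+\partial\alpha$ is a flow, and $f_1(e)=c(e)$ for every dart $e$ whose dual is in $T$. Let $Q$ be the set of faces on the path of $T$ from $h_t$ to $h_s$.

For the second pass, let $\delta$ be a function on the faces of $G_e$, and write $f_\delta=f_1-\partial\delta$. We call $\delta$ \emph{legal} if it is nonnegative, is zero on $Q$, and satisfies
\begin{align}
f_\delta(e)\le c(e)\quad&\text{for every dart $e$ of a gadget},\label{con:a}\\
\delta(\ell(e))=0\ \text{ or }\ f_\delta(e)\le0\quad&\text{for every dart $e$ of $G$}.\label{con:b}
\end{align}
If $\delta\ge0$ and $\delta(\ell(e))=0$ then $f_\delta(e)\le f_1(e)$. So $f_\delta$ is a flow for every legal $\delta$.

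\begin{lemma}\label{lem:dijkstra}
There is a pointwise largest legal function, and we can find it in $O(N\log N)$ time.
\end{lemma}
\begin{proof}
A simple dual cycle that avoids $Q$ has $s$ and $t$ on the same side, so the net flow of $f_1$ across it is zero. Therefore we can compute in linear time a function $\phi$ on the faces outside $Q$, such that $f_1(e)=\phi(r(e))-\phi(\ell(e))$ whenever both faces are outside $Q$. On these faces we use the variables $\psi=\phi-\delta$.

For $\delta\ge0$ that is zero on $Q$, the constraints of darts with $\ell(e)\in Q$ always hold. If both faces of $e$ are outside $Q$, then \eqref{con:a} and \eqref{con:b} become, respectively,
\[
\psi(\ell(e))\ge\psi(r(e))-c(e),\qquad\psi(\ell(e))\ge\min\{\phi(\ell(e)),\psi(r(e))\}.
\]
If only $r(e)$ is in $Q$, we get the same bounds with the constant $\phi(\ell(e))+f_1(e)$ in place of $\psi(r(e))$.

We solve this system by Dijkstra's algorithm, in the general form of Knuth~\cite{K77}. Label each face with its largest constant bound, or with $-\infty$ if it has none. Repeatedly make the largest temporary label permanent, and raise the labels of the neighbors to the bounds that it imposes. All labels become finite, since the dual graph is connected. Each imposed bound is at most $\psi(r(e))$, so labels become permanent in nonincreasing order and the result satisfies all the bounds. Each bound is also nondecreasing in $\psi(r(e))$, so by induction every solution is at least as large as the labels.

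We thus obtain the least solution $\psi$. Since $\phi$ is a solution, $\psi\le\phi$. Hence $\delta=\phi-\psi$ is nonnegative, and it is the largest legal function.
\end{proof}

Let $\delta$ be this function, and let $f_2=f_\delta$. The flows $f$ and $f_2$ differ by a circulation, so they have the same value.

\begin{lemma}\label{lem:f2}
The restriction $\hat f_2$ of $f_2$ to $G$ is a reduced relaxed flow.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Ge}, $\hat f_2$ is a relaxed flow. Let $\beta$ be anchored, and suppose that $\hat f_2+\partial\beta$ is a relaxed flow with $\hat f_2+\partial\beta\preceq\hat f_2$. Extend it to a flow $f_3$ of $G_e$. The difference $f_3-f_2$ is a circulation, and its potential agrees with $\beta$ on the faces of $G$ up to a constant. So we can extend $\beta$ to the faces inside the gadgets such that $f_3=f_2+\partial\beta$. We have $\beta(h_s)=\beta(h_t)=0$.

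Let $U\supseteq Q$ be the set of faces on which $\delta$ is zero. Consider a dart $e$ whose dual is in $T$, so that $\ell(e)$ is the parent of $r(e)$. From $f_2(e)\le c(e)=f_1(e)$ we get $\delta(\ell(e))\le\delta(r(e))$. So if $r(e)\in U$ then $\ell(e)\in U$. In this case $f_2(e)=c(e)\ge f_3(e)$, and therefore $\beta(r(e))\le\beta(\ell(e))$. It follows that $\beta\le0$ on $U$. It also follows that $\beta=0$ on $Q$, since $\beta$ is monotone along this path and is zero at both ends.

Next we show that $\beta\ge0$ everywhere. Otherwise let $X$ be the set of faces on which $\beta$ is negative. It is disjoint from $Q$. Let $X'$ be the set of faces of $X$ on which $\psi=\phi-\delta$ is largest, and increase $\delta$ on $X'$ by a small $\varepsilon>0$. This can violate only the constraint of a dart $e$ with $\ell(e)\in X'$. There are three cases.
\begin{itemize}
\item If $r(e)\in X'$, then $f_2(e)=\psi(r(e))-\psi(\ell(e))=0$, and this does not change.
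\item If $r(e)\in X\setminus X'$, then $f_2(e)<0$.
\item If $r(e)\notin X$, then $f_2(e)<f_3(e)$. For a dart of a gadget this implies $f_2(e)<c(e)$. For a dart of $G$ it implies $f_2(e)<0$, by the definition of $\preceq$.
\end{itemize}
In all cases the constraint still holds for small $\varepsilon$, which contradicts the maximality of $\delta$.

Hence $\beta\ge0$, and $\beta=0$ on $U$. Let $e$ be a dart of $G$ with $f_2(e)>0$. By \eqref{con:b} we have $\ell(e)\in U$, so $\partial\beta(e)\ge0$. The relation $\preceq$ gives $\partial\beta(e)\le0$ for such a dart, and it gives $\partial\beta(e)=0$ when $f_2(e)=0$. So $\partial\beta=0$ on $G$.
\end{proof}

\section{Tame junctions}\label{sec:ex}

The positive entries of a nonzero bimodal vector of $R(g)$ lie in an interval that has no negative entries. Their sum is thus at most the largest value of $g$ on an interval. So $g$ is tame whenever its value on every interval is at most its value on every non-interval other than $\emptyset$ and $[d]$. This includes vertex capacities. It also shows that \emph{every} junction $g$ becomes tame if we add a cycle through its ports, with undirected edges of capacity $w\ge\frac12\max g$. The cycle adds $2w$ to each interval and at least $4w$ to each of the other sets.

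The classes for different $k$ are all different. Take a vertex of capacity $k-1$ with $k$ entering and $k$ leaving arcs of capacity $1$ in alternating order, and view all of this as one junction $g$. The bounds on single entries are interval constraints. A vector of $R(g)$ with fewer than $2k$ sign changes therefore has a zero entry, carries at most $k-1$ units, and is in $B(g)$. On the other hand $(1,-1,\dots,1,-1)\in R(g)\setminus B(g)$. So $g$ is $k$-tame but not $(k+1)$-tame.

\subsection{Symmetric junctions}

The next theorem says that the only tame junction that treats all ports alike is a vertex of some capacity $u$, with a capacity $a$ on every entering dart and a capacity $b$ on every leaving dart.

\begin{theorem}\label{thm:sym}
A junction of the form $g(S)=\gamma(|S|)$ is tame if and only if there are $a,b,u\ge0$ such that $\gamma(j)=\min\{aj,\,u,\,b(d-j)\}$ for all $j$.
\end{theorem}
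\begin{proof}
Suppose that $\gamma$ has this form, and let $x\in R(g)$ be bimodal. Its entries are between $-b$ and $a$, and its positive entries sum to at most $u$. Hence $x\in B(g)$.

Conversely, $\gamma$ is concave by submodularity. So $\gamma(j)\le\min\{aj,u,b(d-j)\}$ for $a=\gamma(1)$, $b=\gamma(d-1)$ and $u=\max\gamma$. Suppose that the inequality is strict for some $j$. Then $2\le j\le d-2$ and $0<\gamma(j)<u$. By passing to $g^*$ if necessary, we may assume that $\gamma(j+1)>\gamma(j)$.

Let $S=\{1,\dots,j+1\}\setminus\{2\}$, which is not an interval. Let $x$ be $\gamma(j)/j$ on $S$, zero at port $2$, and $-\gamma(j)/(d-j-1)$ on the other ports. This vector is bimodal, and $S$ is tight for it. Consider another set $S'$, of size $0<i<d$. If $i<j$ then $x(S')\le i\gamma(j)/j<\gamma(i)$, since $\gamma$ is concave and is not linear on $\{0,\dots,j\}$. If $i=j$ then $x(S')<x(S)=\gamma(i)$. If $i>j$ then
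\[
x(S')\le\frac{d-i}{d-j-1}\,\gamma(j)<\frac{d-i}{d-j-1}\,\gamma(j+1)\le\gamma(i).
\]
So $(1+\varepsilon)x\in R(g)\setminus B(g)$ for small $\varepsilon>0$, and $g$ is not tame.
\end{proof}

\subsection{Junctions of degree four}

For $d\le3$ we have $B(g)=R(g)$. For $d=4$ the only constraints missing from $R(g)$ are those of $\{1,3\}$ and $\{2,4\}$. We write $g(13)$ for $g(\{1,3\})$, and so on.

\begin{theorem}\label{thm:four}
A junction $g$ of degree four is tame if and only if
\begin{equation}\label{eq:four}
g(13)\ge\min\Bigl\{g(1)+g(3),\ g(123)+g(134),\ \max\{g(1),g(3),g(123),g(134)\}\Bigr\},
\end{equation}
and the same holds after the ports are rotated by one.
\end{theorem}
\begin{proof}
We show that the right side $\mu$ of \eqref{eq:four} is the maximum of $x(13)$ over the bimodal vectors $x\in R(g)$. For such a vector, $x(13)=x_1+x_3=x(123)+x(134)$. Also, one of $x_1\le0$, $x_2\ge0$, $x_3\le0$, $x_4\ge0$ holds, so $x(13)$ is at most one of $x_3$, $x(123)$, $x_1$, $x(134)$. Hence $x(13)\le\mu$.

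For the other direction we may assume that the inner maximum is $g(1)$. The other cases follow by rotating the ports by two, and by passing to $g^*$ and rotating by one. Then $\mu=\min\{g(1),g(123)+g(134)\}$. For $p,q\ge0$ with $p+q=\mu$, the bimodal vector $(\mu,-p,0,-q)$ is in $R(g)$ provided that
\[
p\le\min\{g(14),g(134)\},\qquad q\le\min\{g(12),g(123)\}.
\]
By submodularity, each of $g(14)+g(12)$, $g(14)+g(123)$ and $g(134)+g(12)$ is at least $g(1)$. So the two minima sum to at least $\mu$, and suitable $p$ and $q$ exist.
\end{proof}

A \emph{kite} consists of four port vertices, the four \emph{sides} that join consecutive ones, and the two crossing \emph{diagonals}. We call it \emph{balanced} if the capacity of every diagonal dart is at most the total capacity of the two side darts that enter its tail, and also at most the total capacity of the two side darts that leave its head. For undirected edges this says that, at every corner, the diagonal has at most the capacity of the two sides together.

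\begin{lemma}\label{lem:kite}
A balanced kite is tame. Conversely, a tame kite in which each diagonal has a dart of positive capacity is balanced.
\end{lemma}
\begin{proof}
Let $c_{ij}$ be the capacity from $i$ to $j$, so that $g(13)=c_{12}+c_{14}+c_{32}+c_{34}$. The first two terms in \eqref{eq:four} equal $g(13)+c_{13}+c_{31}$ and $g(13)+c_{24}+c_{42}$. So if each diagonal has a dart of positive capacity, \eqref{eq:four} holds only when $g(13)$ is at least the third term. Now $g(13)\ge g(1)$ says that $c_{13}\le c_{32}+c_{34}$, and $g(13)\ge g(123)$ says that $c_{24}\le c_{12}+c_{32}$. These two inequalities and their rotations are the definition of a balanced kite.
\end{proof}

Like a capacitated vertex, a balanced kite need not be equivalent to any planar gadget. For undirected sides of capacity $1/2$ and diagonals of capacity $1$, the vector $(2,-2,2,-2)$ is in $R(g)\setminus B(g)$.

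\section{The algorithm}

Let $G$ have one source, one sink and only tame junctions. We construct $G_e$, and find a maximum flow in it with the $O(N\log N)$ time algorithm of Borradaile and Klein~\cite{BK09}. We then compute $f_2$ as in Section~\ref{sec:red} and return its restriction to $G$. This restriction is a relaxed flow of maximum value by Lemma~\ref{lem:Ge}, it is reduced by Lemma~\ref{lem:f2}, and so it is a flow by Lemma~\ref{lem:reduced}.

For a junction of bounded degree, given by its table of values, we find a matching gadget with a constant number of arithmetic operations. By Lemma~\ref{lem:gadget} there is a bounded number of plane graphs to try. For each of them, and for each choice of a minimum cut for every interval, the capacities are determined by a linear feasibility problem of constant size.

\begin{theorem}\label{thm:alg}
Let $G$ be a plane network with $n$ edges, one source and one sink, whose junctions are all tame. Suppose that every junction either has bounded degree or is given with a matching planar gadget of size linear in its degree. Then a maximum flow in $G$ can be found in $O(n\log n)$ time.
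\end{theorem}

We end with an application to crossings. A \emph{kite graph} is obtained from a connected plane graph by drawing both diagonals in some faces that are bounded by edge-disjoint $4$-cycles. If two kites share a side, we can first split it into two parallel edges and divide its capacity between them. The \emph{planarization} of a kite graph has a new vertex at every crossing.

We view each kite as a junction, joined to its four corners by edges of large capacity. The planarized kite matches this junction. Indeed, planarization does not decrease any cut, and we get equality for an interval $I$ by putting the new vertex on the side of $I$ exactly when $|I|=3$. Theorems~\ref{thm:char} and~\ref{thm:alg} and Lemma~\ref{lem:kite} give the following.

\begin{theorem}\label{thm:kites}
Let $G$ be a kite graph with $n$ edges whose kites are all balanced. For any two vertices $s$ and $t$, the maximum flow value from $s$ to $t$ is the same in $G$ and in its planarization, and a maximum flow in $G$ can be found in $O(n\log n)$ time.
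\end{theorem}

For example, this applies to an undirected grid with eight neighbors per vertex, whenever no diagonal has a larger capacity than any side of its square. To see this, divide every shared side equally. The last theorem shows that the balance condition is also a threshold for the complexity of the problem. Its proof uses geometrically decreasing capacities and a parity bit, as Goldschlager, Shaw and Staples~\cite{GSS82} do for general graphs.

\begin{theorem}\label{thm:hard}
Fix a rational $\rho>0$. Consider undirected kite graphs with one source, one sink and integer capacities written in binary, in which the four sides of each kite have equal capacity and its diagonals have $\rho$ times this capacity. Deciding whether the maximum flow value is odd is in NC if $\rho\le2$, and is P-complete if $\rho>2$.
\end{theorem}
\begin{proof}
For $\rho\le2$ we use Theorem~\ref{thm:kites} and the NC algorithm of Johnson~\cite{J87} for maximum flow in planar graphs. Let $\rho=p/q$ for integers $p>2q>0$. The problem is in P, and we reduce from the P-complete problem of evaluating a monotone circuit~\cite{G77}.

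We view a cut as an assignment of bits to the vertices, with $1$ at $s$ and $0$ at $t$. We maintain a list of distinct vertices that lie in this order on the outer face, and each vertex has an \emph{intended} bit. We start with the list $(s,t)$ and an edge $st$ of capacity $2$. There are three kinds of steps, each drawn in the outer face.
\begin{itemize}
\item \emph{Copy.} Replace a vertex of the list by two new vertices, each joined to it by an edge of capacity $1$. Both are intended to have its bit.
\item \emph{Majority.} Replace three consecutive vertices by a new vertex, joined to each of them by an edge of capacity $1$. It is intended to have the majority of their bits.
\item \emph{Swap.} Replace two consecutive vertices $v_1,v_2$ by new vertices $v_4,v_3$, in this order. Add a kite $v_1v_2v_3v_4$ with sides of capacity $q$ and diagonals of capacity $p$. The intended bits of $v_3$ and $v_4$ are those of $v_1$ and $v_2$, respectively.
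\end{itemize}
In each step, if the old vertices have their intended bits, then the intended bits of the new vertices are the unique minimizer of the capacity that is cut among the new edges. For the first two steps this is clear. For a swap of equal bits the intended cost is $0$ and every other cost is positive. For a swap of different bits the intended cost is $4q$, and the other costs are $2q+p$ and $2q+2p$.

The list holds a $1$, a $0$, and the values of the gates evaluated so far. To evaluate a gate, copy its two inputs and a constant, swap the three copies to the end of the list, and take their majority. The constant is $0$ for an AND gate and $1$ for an OR gate. After the output gate, move a copy of $0$ to the end of the list.

Let $m$ be the number of steps, and let $M=4q+2p$, which bounds the total capacity added in a step. Multiply the capacities of step $j$ by $W_j=2(M+1)^{m-j}$. Consider an assignment that first deviates from the intended one at step $j$. It pays the same in the earlier steps and at least $W_j$ more in step $j$, and it saves at most $M\sum_{i>j}W_i=W_j-2$ in the later steps. So the intended cut is cheaper than every other cut by at least $2$.

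Finally, join the last two vertices of the list by an edge of capacity $1$. The intended cut is still minimum. All other capacities are even, so its value is odd if and only if the output of the circuit is $1$. The number of steps is polynomial, and the construction can be carried out in logarithmic space.
\end{proof}

We prove hardness only for this family of kites. We do not know whether every junction that is not tame, taken with all its positive multiples, makes the problem P-complete.

\end{document}
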